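# Training Quantum Neural Networks at the Optimal Rate with Bounded Joint Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum training samples cannot be copied, and the derivatives of a quantum neural network (QNN) generally correspond to incompatible observables. Heidari, Grama, and Szpankowski showed that measuring one random derivative per sample trains a QNN with $c$ parameters and a convex loss to excess loss $O(c/\sqrt T)$ from $T$ samples. This paper determines the optimal rate when up to $b$ independent samples may enter one measurement. On a parameter ball of fixed radius at most $1/4$, the minimax excess loss is

$$\Theta\Big(\min\Big\{1,\ \frac{c}{\sqrt{T\min\{b,c\}}}\Big\}\Big)$$

for all $b$, $c$, and $T$, with no logarithmic factors and no dependence on the number of qubits. Thus the sample complexity falls from $c^2/\varepsilon^2$ to $c/\varepsilon^2$, and $b$ of order $c$ is necessary and sufficient for the full gain. The main tool is an exactly unbiased measurement of $r$ arbitrary binary observables that acts on $r$ samples at a time, uses $2r$ samples, and has total variance $O(1)$. Polynomial-time circuits attain the rate up to logarithms for every $T$, and up to a constant once $T$ exceeds a polynomial in $c$.

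## Introduction

Training a QNN on quantum data is harder than training a classical network for three reasons: (i) a sample cannot be cloned; (ii) a measurement disturbs it; and (iii) different components of the gradient may not be jointly measurable. A classical sample yields a whole gradient, whereas a quantum sample may yield only one noisy derivative.

Heidari, Grama, and Szpankowski (2022), hereafter HGS, proposed a randomized quantum stochastic gradient descent (QSGD) that respects these constraints. Their Theorem 1 gives an unbiased measurement of the gradient. Their Theorem 2 bounds the excess loss by $2\gamma c/\sqrt T$ for a convex objective with loss bounded by $\gamma$. The resulting sample complexity is quadratic in the number of parameters.

We ask when this quadratic cost can be avoided. We keep the same data model, in which samples are independent and each is consumed once. The additional resource is the ability to keep the measuring device coherent while $b$ samples pass through it.

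### Main Contributions

We prove the following results.

1. Measurements on $r\le c$ samples at a time give an exactly unbiased gradient estimate with variance $O(\gamma^2c/r)$ from $O(c)$ samples (Theorem 1). This holds for every network, readout, and data distribution.
2. The convergence rate of HGS improves by the factor $\sqrt{\min\{b,c\}}$ (Theorem 2). Only the population loss needs to be convex.
3. No adaptive learner does better in the worst case (Theorem 3). In particular, the rate of HGS is optimal at $b=1$, so joint measurements are necessary for any general improvement.
4. The procedure has polynomial-time versions, including ones that hold only one sample at a time (Theorem 4).

The log-free bound for all $T$ uses a calibration measurement that is not known to be efficient. Theorem 4 states the cost of replacing it.

### Related Results

Harrow and Napp (2021) analyzed stochastic gradient methods for variational circuits and proved lower bounds in a restricted oracle model. Faster single-sample gradient estimation is possible under locality (Heidari et al. 2023) or commutation assumptions (Bowles, Wierichs, and Park 2025). We make neither assumption.

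Abbas et al. (2023) connected gradient estimation with shadow tomography, for which much stronger bounds are now known (Sinha 2025; Chen et al. 2026; Jeronimo, Huang, and Liu 2026; Grewal et al. 2026; Li 2026). The best of these give a gradient with Euclidean error $\varepsilon$ by measuring about $c/\varepsilon^2$ samples jointly. An accuracy guarantee alone does not allow smaller batches, since bias does not average out.

The best general training bound we know follows from Theorem A.2 of Chen et al. (2026), which selects among $m$ observables with regret $\sqrt{\ln m/(2T)}$. Applied to a net of parameters, it gives $O(c\log(c/\varepsilon)/\varepsilon^2)$ samples. It needs no convexity, but it is nonconstructive and may measure the whole data set jointly. For convex losses, we remove the logarithm, reduce the measurement size to $c$ independently of $\varepsilon$, and determine the cost of every smaller size.

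Unbiased estimators on bounded batches are known for state tomography (for example, Nayak and Zhou 2026) and for fermionic two-point functions (Rubin 2026). Our estimator handles arbitrary observables. Our lower bound uses the Fisher information method of Gill and Massar (2000), which Nayak and Zhou also apply to bounded batches.

Several ingredients of the measurement have precedents. Gaussian pointers for incompatible observables go back to Arthurs and Kelly (1965). Probes that accumulate a signal over samples appear in Verdon, Pye, and Broughton (2018), Sinha (2025), and Tsang (2026). We remove bias by probabilistic error cancellation (Temme, Bravyi, and Gambetta 2017), which Du (2026) has applied to measurement back-action. Here the cancellation sign controls the coupling, so its cost does not multiply across samples. We then correlate the pointers to obtain the optimal variance at a finite batch size.

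## Model

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The letters $X$ and $Z$ denote Pauli matrices.

### Quantum Machine Learning Model

The learner receives $T$ independent samples $(\rho_t,y_t)$ from an unknown distribution $D$. Each $\rho_t$ is a state of $d$ qubits, and $y_t$ lies in a finite label set. Averaged over the draws, the data are in the state $\bar\rho^{\otimes T}$, where

$$\bar\rho=\mathbb E_D\big[|y\rangle\langle y|\otimes\rho\big].$$

No individual sample is assumed to occur twice.

A **$b$-sample learner** works in rounds. In each round it measures at most $b$ fresh samples, with a measurement that may depend on earlier outcomes. Only classical information passes between rounds. Randomized QSGD is a $1$-sample learner.

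### Quantum Neural Networks

A band-limited quantum perceptron (QP) is a unitary $e^{\mathrm iA}$, where $A=\sum_{\mathbf s}a_{\mathbf s}\sigma^{\mathbf s}$ is a real combination of Pauli strings on at most $k$ qubits. A QNN pads the sample with auxiliary qubits, applies a product $U(a)$ of QPs, and performs a readout measurement $\{M_{\hat y}\}$.

The vector $a\in\mathbb R^c$ lists the trainable coefficients. We allow other coefficients to be fixed, so a network may contain fixed gates. The upper bounds cover all such networks, including fully trainable ones. The lower bound uses fixed gates.

### Computing the Loss

For a loss function with $|\ell|\le\gamma$, the population loss is

$$L(a)=\mathbb E_D\sum_{\hat y}\ell(y,\hat y)\operatorname{tr}\big\{M_{\hat y}U(a)(\rho\otimes|0\rangle\langle0|)U(a)^\dagger\big\}.$$

The learner is given a closed Euclidean ball $\mathcal B$ of radius $R$ on which $L$ is convex. The excess loss of an output $\hat a\in\mathcal B$ is $L(\hat a)-\min_{\mathcal B}L$.

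HGS use the unit ball about the origin, and their argument gives $O(\gamma Rc/\sqrt T)$ for a general ball. It matters that other balls are allowed. In a fully trainable network, the loss along a coordinate axis has the form $\alpha+\beta\cos(2t+\varphi)$, which is convex on $[-1,1]$ only when constant. Convexity on the whole unit ball would therefore make the origin optimal.

## Quantum Stochastic Gradient Descent

We first express the derivatives as means of binary observables. We then measure $r$ of them together by accumulating their values in quantum counters.

### Unbiased Measurement of the Gradient

A *reflection* is a Hermitian unitary. The following form of the parameter-shift rule (Mitarai et al. 2018; Banchi and Crooks 2021) allows the terms inside a QP not to commute.

**Lemma 1.** *For each $a$ there are reflections $G_1,\dots,G_c$, independent of $D$, on a labeled sample and an auxiliary register, such that*

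$$\operatorname{tr}\{G_j(\bar\rho\otimes|0\rangle\langle0|)\}=\frac{\partial_jL(a)}{2\gamma}.$$

*Proof.* Suppose $a_j$ multiplies $\sigma$ in the QP $e^{\mathrm iA}$. Duhamel's formula gives

$$\partial_je^{\mathrm iA}=\mathrm i\,e^{\mathrm iA}B,\qquad B=\int_0^1e^{-\mathrm itA}\sigma e^{\mathrm itA}\,dt,\qquad\|B\|\le1.$$

Add a qubit in the state $|0\rangle$ and form the reflection $B'=Z\otimes B+X\otimes\sqrt{I-B^2}$. For any reflection $H$ and a uniform sign $e$,

$$\mathbb E_e\big[e\cdot \exp(\mathrm ie\pi H/4)\,\omega\,\exp(-\mathrm ie\pi H/4)\big]=\tfrac{\mathrm i}{2}[H,\omega].\tag{1}$$

Insert $\exp(\mathrm ie\pi B'/4)$ just before the QP, finish the network, and output a sign with conditional mean $e\,\ell(y,\hat y)/\gamma$. By (1) and $\langle0|B'|0\rangle=B$, this sign has mean $\partial_jL/(2\gamma)$.

By deferred measurement, the experiment is a unitary $V_j$ followed by a measurement of $Z$ on one qubit. Take $G_j=V_j^\dagger ZV_j$. ∎

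Fix $r$ of these reflections, call them $G_1,\dots,G_r$, and let $\mu\in\mathbb R^r$ be their means. Give each sample an additional *sign qubit* in the state $|0\rangle$, and let $\omega$ be the resulting state of one sample with all its auxiliary qubits. With the sign qubit written first, define

$$H_j=Z\otimes G_j,\qquad F_j=X\otimes G_j.$$

Also set

$$p=\frac{1-e^{-2/r}}2\le\frac1r,\qquad \kappa=\frac1r\sum_{l=0}^{r-1}(1-2p)^l\ge e^{-2}.$$

The counter register is $L^2(\mathbb R^r)$, with coordinates $x_j$ and counter values $P_j=-\mathrm i\,\partial/\partial x_j$. The gate $e^{\mathrm ix_jH_j}$ adds the eigenvalue $\pm1$ of $H_j$ to $P_j$. We replace this register by qubits in Theorem 4.

> **Algorithm 1: Counter measurement**
>
> **Input:** $r$ samples and a real symmetric $r\times r$ matrix $S\succeq I$.
>
> 1. Put $K=S^{-1}/r$. Prepare the counters with wavefunction $\phi(x)$ equal to the square root of the density of $\mathcal N(0,K)$.
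> 2. For each sample, using fresh randomness:
>    - Draw $x'\sim\mathcal N(0,I/r-K)$ and a uniform ordering of $[r]$.
>    - For each $j$ in this order, apply $e^{\mathrm i(x_j+x'_j)H_j}$, and then apply $F_j$ with probability $p$.
>    - Discard the sample and its auxiliary qubits.
> 3. Measure $P=(P_1,\dots,P_r)$ and return $\hat\mu=P/(\kappa r)$.

To analyze the algorithm, let $\mathcal A_i=\mathrm i[H_i,\cdot\,]$ and $\mathcal F_i(\cdot)=(1-p)(\cdot)+pF_i(\cdot)F_i$. Write $i\prec j$ when $i$ precedes $j$ in the random ordering. In products of maps, earlier maps act first. Define

$$m_j(x)=\mathbb E_{x',\prec}\operatorname{tr}\Big\{H_j\Big(\prod_{i\prec j}\mathcal F_ie^{(x_i+x'_i)\mathcal A_i}\Big)\omega\Big\}.$$

**Lemma 2.** *For every $S\succeq I$, Algorithm 1 satisfies $\mathbb E\hat\mu=\mu$ and*

$$\mathbb E\|\hat\mu-\mu\|^2\le\kappa^{-2}\Big(\frac{\operatorname{tr}S}{2r}+2+2\sum_j\operatorname{Var}_{x\sim\mathcal N(0,K)}m_j(x)\Big).\tag{2}$$

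*Proof.* Fix the classical randomness, and let $W(x)$ be the unitary applied to all the samples. Differentiating in $x_j$ gives

$$W^\dagger P_jW=P_j+\sum_{t=1}^rO_{tj}(x),\qquad O_{tj}=W_{t,\prec j}^\dagger H_jW_{t,\prec j}.\tag{3}$$

Here $W_{t,\prec j}$ consists of the gates applied to sample $t$ before index $j$.

For fixed $x$, the $O_{tj}$ are reflections on independent samples with independent classical randomness, and each has mean $m_j(x)$. Hence their sum has mean $rm_j(x)$ and variance at most $r$. In the state $\phi$, we have $\langle P_j\rangle=0$ and $\langle P_j^2\rangle=rS_{jj}/4$.

Next we compute $\mathbb E_xm_j(x)$. Whatever $S$ is, the vector $x+x'$ has independent $\mathcal N(0,1/r)$ coordinates. Averaging the $i$th rotation therefore gives the channel

$$\mathcal D_i(\cdot)=(1-p)(\cdot)+pH_i(\cdot)H_i.$$

Put $\Phi_i=\mathcal F_i\mathcal D_i$. For every operator $B$, the adjoint maps satisfy

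$$\mathcal D_i^*(Z\otimes B)=Z\otimes\big((1-p)B+pG_iBG_i\big),$$

$$\mathcal F_i^*(Z\otimes B)=Z\otimes\big((1-p)B-pG_iBG_i\big).$$

Since $G_i^2=I$, the cross terms cancel in the composition:

$$\Phi_i^*(Z\otimes B)=(1-2p)\,Z\otimes B.$$

The number of predecessors of $j$ is uniform on $\{0,\dots,r-1\}$, so $\mathbb E_xm_j(x)=\kappa\mu_j$. With (3), this proves unbiasedness.

Finally, subtract $r\kappa\mu_j$ from (3) and use $(B+B')^2\preceq2B^2+2B'^2$ for Hermitian operators. The final value of counter $j$ has variance at most

$$rS_{jj}/2+2r+2r^2\operatorname{Var}m_j(x).$$

Sum over $j$ and divide by $\kappa^2r^2$. ∎

### Variance of the Measurement

The last term in (2) is caused by back-action. All samples see the same $x$, so this term does not average out over the batch. We show that it is governed by a matrix of trace $r$. This will let us narrow $\phi$ in the harmful directions while keeping $\operatorname{tr}S=O(r)$.

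Generate the ordering from independent uniform times $\tau_1,\dots,\tau_r\in[0,1]$. Let $\Psi(s,t)$ be the time-ordered product of the channels $\Phi_i$ with $s<\tau_i<t$. Let $t_1,t_2,\dots$ be further independent uniform times, and define

$$\bar\omega=\mathbb E\,\Psi(0,t_1)\omega,\qquad\Sigma_{il}=\tfrac12\operatorname{tr}\{(H_iH_l+H_lH_i)\bar\omega\}.$$

Then $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=r$.

For $n\ge1$ and $\mathbf j=(i_2,\dots,i_n,j)\in[r]^n$, define $v(\mathbf j)\in\mathbb R^r$ by

$$v_{i_1}(\mathbf j)=\frac{n!}{2^n}\,\mathbb E\Big[\mathbf 1_{\{t_1<\dots<t_{n+1}\}}\operatorname{tr}\big\{H_j\,\Psi(t_n,t_{n+1})\mathcal A_{i_n}\cdots\Psi(t_1,t_2)\mathcal A_{i_1}\Psi(0,t_1)\omega\big\}\Big].\tag{4}$$

Draw $n\ge1$ with probability proportional to $4^n/n!$, and then draw $\mathbf j$ uniformly from $[r]^n$. Put

$$\Xi=\mathbb E\,v(\mathbf j)v(\mathbf j)^{\mathsf T},\qquad Q(S)=\frac{\operatorname{tr}S}{r}+\operatorname{tr}(S^{-1}\Xi).$$

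Neither $\Sigma$ nor $\Xi$ depends on $S$.

**Lemma 3.** *Each $v(\mathbf j)$ equals $\Sigma^{1/2}v'$ for some $\|v'\|\le1$. In particular,*

$$\operatorname{tr}(S^{-1}\Xi)\le\|S^{-1/2}\Sigma S^{-1/2}\|.\tag{5}$$

*Moreover, Algorithm 1 satisfies $\mathbb E\|\hat\mu-\mu\|^2\le C\,Q(S)$.*

*Proof.* On Hermitian operators with the trace norm, channels are contractions, $\mathcal A_i$ has norm at most $2$, and $\Phi_i-\mathrm{id}$ has norm at most $4p\le4/r$.

For $u\in\mathbb R^r$, put $H_u=\sum_iu_iH_i$. By Cauchy–Schwarz, every state $\omega'$ satisfies

$$\|[H_u,\omega']\|_1\le2\sqrt{\operatorname{tr}\{H_u^2\omega'\}}.$$

Given $t_1$ and the $\tau_i$, the event in (4) has probability at most $1/n!$. Therefore

$$|u\cdot v(\mathbf j)|\le\mathbb E\sqrt{\operatorname{tr}\{H_u^2\,\Psi(0,t_1)\omega\}}\le\sqrt{u^{\mathsf T}\Sigma u}.$$

This proves the first assertion and (5).

For the variance bound, define

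$$f_j(z)=\mathbb E_xm_j(x+z)=\mathbb E_\prec\operatorname{tr}\Big\{H_j\Big(\prod_{i\prec j}\Phi_ie^{z_i\mathcal A_i}\Big)\omega\Big\}.$$

Let $D^{(n)}_{j,i_1,\dots,i_n}=\partial_{i_1}\cdots\partial_{i_n}f_j(0)$. These entries have absolute value at most $2^n$. Parseval's identity for the Hermite expansion of $m_j$ gives

$$\sum_j\operatorname{Var}m_j=\sum_{n\ge1}\frac1{n!}\big\|(K^{1/2})^{\otimes n}D^{(n)}\big\|_F^2,\tag{6}$$

where the matrices act on the indices $i_1,\dots,i_n$.

Let $\widetilde D^{(n)}$ be the average of the tensor $2^nv_{i_1}(i_2,\dots,i_n,j)$ over permutations of $i_1,\dots,i_n$. Its entries are also bounded by $2^n$. We compare it with $D^{(n)}$.

Suppose that $j,i_1,\dots,i_n$ are distinct. Both entries are then expectations of the following form. Apply each $\Phi_i$ at time $\tau_i$, insert $\mathcal A_{i_1},\dots,\mathcal A_{i_n}$, and take the trace against $H_j$ at a stopping time. The contribution is zero unless every insertion precedes that time.

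- For $D^{(n)}$, the insertions occur at $\tau_{i_1},\dots,\tau_{i_n}$ and the stopping time is $\tau_j$.
- For $\widetilde D^{(n)}$, these $n+1$ times are fresh independent uniform variables.

After deleting the channels $\Phi_j,\Phi_{i_1},\dots,\Phi_{i_n}$, the two expectations coincide. Each deletion changes an entry by at most $2^n\cdot4/r$. So the original entries differ by at most $2^n\cdot8(n+1)/r$.

At most $\binom{n+1}2r^n$ tuples contain a repeated index, and on those the difference is at most $2^{n+1}$. Hence

$$\|D^{(n)}-\widetilde D^{(n)}\|_F^2\le66(n+1)^24^nr^n.\tag{7}$$

Symmetrization is a contraction that commutes with $(K^{1/2})^{\otimes n}$. Using $K=S^{-1}/r$ on the index $i_1$ and $K\preceq I/r$ on the others, we also obtain

$$\big\|(K^{1/2})^{\otimes n}\widetilde D^{(n)}\big\|_F^2\le\frac{4^n}{r^n}\sum_{\mathbf j\in[r]^n}v(\mathbf j)^{\mathsf T}S^{-1}v(\mathbf j).\tag{8}$$

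Substituting (7) and (8) into (6) yields

$$\sum_j\operatorname{Var}m_j\le132\sum_{n\ge1}\frac{(n+1)^24^n}{n!}+2(e^4-1)\operatorname{tr}(S^{-1}\Xi).$$

The series converges and $Q(S)\ge1$, so Lemma 2 completes the proof. ∎

### Calibrating the Counters

We choose $S$ from separate samples. Errors in this step cannot bias the gradient, because Lemma 2 holds for every $S\succeq I$.

We use two results on estimating the means of $m$ known observables of norm at most one, in any finite dimension.

**Fact A** (Grewal et al. 2026, Proposition 2.2, based on Mishra, Lami, and Wilde 2025). *Some measurement on $n$ copies has expected total squared error $O(m/n)$ for every state.*

**Fact B** (Li 2026, Theorem 2). *Suppose $m\ge2$ and the observables are given by block-encoding circuits. All means can be estimated within $\eta$, with probability at least $1-\delta$, in polynomial time. The procedure uses $O(\eta^{-2}\log^4m\log(m/\delta))$ copies, in batches of $O(\eta^{-2}\log^4m)$.*

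A *calibration of cost $h$* uses at most $hr$ samples and returns $S\succeq I$ with $\mathbb E\,Q(S)\le C$. Here $h$ is a positive integer.

**Lemma 4.** *The following calibrations exist.*

| | Cost $h$ | Samples measured jointly | Implementation |
|---|---|---|---|
| (a) | $1$ | $r$ | no efficiency claim |
| (b) | $O(\log^5(2r))$ | $O(r\log^4(2r))$ | polynomial time |
| (c) | $r^2$ | $1$ | polynomial time |

*Without calibration, $S=\sqrt r\,I$ satisfies $Q(S)\le2\sqrt r$.*

*Proof.* The last assertion follows from (5) and $\|\Sigma\|\le r$. It also settles $r=1$, so assume $r\ge2$. Running times are accounted for in Theorem 4.

*(a) and (b).* Each entry (4) is the mean of a one-sample experiment with outcome in $[-1,1]$. To perform it, draw the times conditioned on $t_1<\dots<t_{n+1}$, implement each $\mathcal A_i/2$ by (1), and measure $H_j$. Output the product of all signs divided by $n+1$. Thus each entry is the mean of a known observable of norm at most one.

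Draw $r^3$ independent tuples $\mathbf j$ from the distribution defining $\Xi$. Let $B$ be the $r\times r^3$ matrix with columns $r^{-3/2}v(\mathbf j)$.

Estimate the $r^4$ numbers $v_i(\mathbf j)$ using Fact A with $r$ copies, or Fact B with $\eta=r^{-1/2}$ and $\delta=1/(3r)$. Clip the estimates to $[-1,1]$. In either case their average mean squared error is $O(1/r)$. The resulting matrix $\hat B$ therefore has error $\zeta=\|\hat B-B\|_F$ with $\mathbb E\zeta^2\le C$. Return

$$S=I+\sqrt r\,(\hat B\hat B^{\mathsf T})^{1/2}.$$

By Lemma 3, $B=\Sigma^{1/2}B'$ with $\|B'\|_F\le1$. It follows that $\|B\|_1\le\sqrt r$ and $\|\hat B\|_1\le\sqrt r(1+\zeta)$. The singular value decomposition of $\hat B$ now gives

$$\operatorname{tr}S\le r(2+\zeta),\qquad\|S^{-1/2}\hat B\|_F^2\le\|\hat B\|_1/\sqrt r\le1+\zeta.$$

Since $S\succeq I$,

$$\operatorname{tr}(S^{-1}\Xi)\le2(1+\zeta)+2\zeta^2+\|\Xi-BB^{\mathsf T}\|_1.$$

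The matrix $BB^{\mathsf T}$ averages $r^3$ independent copies of $vv^{\mathsf T}$, and $\|v\|^2\le r$. So the last term has expectation at most $\sqrt r\cdot\sqrt{r^2/r^3}=1$. This proves $\mathbb E\,Q(S)\le C$.

*(c).* One sample suffices to prepare $\bar\omega$. Measuring $H_i$ and then $H_l$ gives two signs whose product has mean $\Sigma_{il}$. Average $r$ such products for each pair $i<l$, and put ones on the diagonal, to obtain a symmetric estimate $\hat\Sigma$.

The errors above the diagonal are independent, centered, and subgaussian with scale $O(r^{-1/2})$. The standard norm bound for such matrices (Vershynin 2018, Section 4.4) shows that $\zeta=\|\hat\Sigma-\Sigma\|$ has $\mathbb E\zeta\le C$.

Take $S=I+\hat\Sigma_+$, where $\hat\Sigma_+$ is the positive part. Then $\operatorname{tr}S\le r(2+\zeta)$ and $\Sigma\preceq(1+\zeta)S$. By (5), $Q(S)\le3+2\zeta$. ∎

We can now measure the whole gradient.

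**Theorem 1.** *Let $1\le r\le c$. At any $a$, a calibration of cost $h$ together with Algorithm 1 gives an estimate $\hat g$ from at most $4hc$ samples such that*

$$\mathbb E\hat g=\nabla L(a),\qquad\mathbb E\|\hat g-\nabla L(a)\|^2\le\frac{C\gamma^2c}{hr}.$$

*In particular, $h=1$ is possible with measurements on at most $r$ samples at a time.*

*Proof.* Divide the coordinates into $\lceil c/r\rceil\le2c/r$ blocks, padding the last by repetition. For each block, calibrate once and average $h$ independent runs of Algorithm 1. This takes at most $2hr$ samples per block.

Given $S$, the average is unbiased by Lemma 2 and has mean squared error at most $CQ(S)/h$ by Lemma 3. Take the expectation over $S$, scale the estimates by $2\gamma$ as in Lemma 1, and sum the errors over blocks. ∎

## Discussion and Analysis

### Convergence Rate

The usual analysis of SGD involves the largest gradient norm, for which the general bound is $2\gamma\sqrt c$. That bound would cancel the gain from Theorem 1. We therefore normalize the steps, a standard device when no useful Lipschitz bound is available (see Grimmer 2019). The normalization uses an independent gradient estimate, so it preserves the expected direction of each step.

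> **Algorithm 2: Normalized QSGD**
>
> **Input:** the ball $\mathcal B$, a number of steps $N$, and a variance bound $s^2$.
>
> 1. Let $a_1$ be the center of $\mathcal B$. Set $\nu=2s+4\gamma/R$ and $\eta=R/(\nu\sqrt N)$.
> 2. For $t=1,\dots,N$:
>    - Obtain two independent gradient estimates $g'_t,g''_t$ at $a_t$.
>    - Set $w_t=(1+\|g'_t\|/\nu)^{-1}$.
>    - Let $a_{t+1}$ be the projection of $a_t-\eta w_tg''_t$ onto $\mathcal B$.
> 3. Return $\hat a=\sum_tw_ta_t/\sum_tw_t$.

**Lemma 5.** *Suppose $L$ is convex on $\mathcal B$ and $|L|\le\gamma$. If each gradient estimate is conditionally unbiased with mean squared error at most $s^2$, then*

$$\mathbb EL(\hat a)-\min_{\mathcal B}L\le\frac{38\gamma+12Rs}{\sqrt N}.$$

*Proof.* Translate the center to $0$ and write $g_t=\nabla L(a_t)$. Since $w_t\|g'_t\|=\nu(1-w_t)\le\nu$ and $s\le\nu/2$,

$$\mathbb E\,w_t^2\|g''_t\|^2\le\mathbb E\,w_t^2\|g_t\|^2+s^2\le2\nu^2+3s^2\le3\nu^2.$$

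Fix $u\in\mathcal B$. Telescoping the squared distances to $u$ gives

$$\sum_tw_t\langle g''_t,a_t-u\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_tw_t^2\|g''_t\|^2.$$

The right side is nonnegative and has expectation at most $2R\nu\sqrt N$. Replacing $g''_t$ by $g_t$ on the left adds a martingale with $L^2$ norm at most $2Rs\sqrt N$. Thus $Y(u)=N^{-1}\sum_tw_t\langle g_t,a_t-u\rangle$ satisfies

$$\mathbb E\,Y(u)_+\le3R\nu/\sqrt N.\tag{9}$$

It remains to bound the average weight $\bar w=N^{-1}\sum_tw_t$ from below. Convexity gives $\langle g_t,u-a_t\rangle\le2\gamma$ for every $u\in\mathcal B$. Maximizing over $u$ yields

$$R\|g_t\|\le2\gamma+\langle g_t,a_t\rangle.$$

Let $\zeta=N^{-1}\sum_t\|g'_t-g_t\|$. Each summand has conditional mean at most $s$ and conditional variance at most $s^2$. Hence $\mathbb E(\zeta-s)_+\le s/\sqrt N$. Moreover,

$$\nu(1-\bar w)=\frac1N\sum_tw_t\|g'_t\|\le\zeta+\frac{2\gamma+Y(0)}R=\frac\nu2+(\zeta-s)+\frac{Y(0)}R.$$

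By (9), it follows that $\mathbb E(\tfrac12-\bar w)_+\le7/(2\sqrt N)$.

Let $a^*$ be a minimizer, and put $\Delta=L(\hat a)-L(a^*)\in[0,2\gamma]$. Convexity gives $\bar w\Delta\le Y(a^*)$, so

$$\Delta/2\le Y(a^*)+2\gamma(\tfrac12-\bar w)_+.$$

Taking expectations gives $\mathbb E\Delta\le(6R\nu+14\gamma)/\sqrt N$, which is the stated bound. ∎

**Theorem 2.** *For every QNN, every ball $\mathcal B$ of radius $R$, and all $b,T\ge1$, there is a $b$-sample learner with the following guarantee. Whenever $L$ is convex on $\mathcal B$,*

$$\mathbb EL(\hat a)-\min_{\mathcal B}L\le C\gamma\Big(\sqrt{\frac cT}+\frac{Rc}{\sqrt{T\min\{b,c\}}}\Big)\le\frac{C\gamma(1+R)\,c}{\sqrt{T\min\{b,c\}}}.$$

*Proof.* Run Algorithm 2 with the estimates of Theorem 1 and $N=\lfloor T/(8hc)\rfloor$. If $N\ge1$, Lemma 5 bounds the expected excess loss by

$$C\gamma\Big(\sqrt{\frac{hc}T}+\frac{Rc}{\sqrt{rT}}\Big).\tag{10}$$

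If $N=0$, any output satisfies (10), because its excess loss is at most $2\gamma$. Now take $r=\min\{b,c\}$ and use Lemma 4(a), for which $h=1$. ∎

At $b=1$ and constant $R$, this recovers the order of the HGS bound. At $b=c$, it gives $O(\gamma\sqrt{c/T})$.

### Optimality of the Rate

The next result applies to all $b$-sample learners, whether or not they estimate gradients.

**Theorem 3.** *For every $c\ge1$ and $0<R\le1/4$, there is a QNN with bandwidth $k=2$, $c$ trainable coefficients, and a ball $\mathcal B$ of radius $R$, such that the following holds for the loss $\gamma\mathbf 1\{y\ne\hat y\}$. For every $b$-sample learner using $T$ samples, some distribution $D$ gives*

$$\mathbb EL(\hat a)-\min_{\mathcal B}L\ge\frac\gamma{264}\min\Big\{\frac{R^2}4,\ \frac{Rc}{\sqrt{T\min\{b,c\}}}\Big\}.$$

*Moreover, every sample in the support of $D$ has a convex expected loss on $\mathcal B$.*

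*Proof.* **The network.** Choose pairwise anticommuting Pauli strings $\Gamma_0,\dots,\Gamma_c$ on $d$ qubits, for example by the Jordan–Wigner construction. Put

$$U(a)=U_1\cdots U_c,\qquad U_j=\exp(a_j\Gamma_0\Gamma_j).$$

Each $U_j$ is a one-qubit rotation conjugated by a fixed Clifford circuit, so $U$ is a network of bandwidth two. The readout measures $\Gamma_0$, and $\mathcal B$ is centered at $0$.

Write $\theta=2a$. We have $U_j^\dagger\Gamma_0U_j=\cos\theta_j\,\Gamma_0+\sin\theta_j\,\Gamma_j$, and $U_j$ commutes with $\Gamma_i$ for $i\notin\{0,j\}$. Hence $U^\dagger\Gamma_0U=\sum_{j=0}^cn_j\Gamma_j$ for the unit vector $n$ with

$$n_0=\prod_{i=1}^c\cos\theta_i,\qquad n_j=\sin\theta_j\prod_{i<j}\cos\theta_i.$$

Fix $0<\alpha\le1/4$. For $z\in\mathbb R^c$ with $\|z\|\le\alpha R/2$, put $w=(\alpha,z)$. Under $D_z$, the label $y$ is a uniform sign and

$$\rho=2^{-d}\Big(I+y\sum_{j=0}^cw_j\Gamma_j\Big).$$

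This is a state because $\|w\|\le1/2$. Both possible samples have expected loss $\frac\gamma2(1-w\cdot n)$.

**Convexity.** On $\mathcal B$ we have $\|\theta\|\le1/2$. Thus $n_0\ge7/8$, and $t=(\tan\theta_i)_i$ satisfies $\|t\|^2\le\tan^2(1/2)<0.3$. Differentiating in $\theta$,

$$\nabla^2n_0=n_0\big(tt^{\mathsf T}-\operatorname{diag}(t_i^2)-I\big)\preceq-\tfrac12I.$$

The same calculation shows that any partial product of the cosines has gradient norm at most $1$ and Hessian norm at most $2$. For a unit vector $u$ and $j\ge1$, it follows that

$$|\partial_u^2n_j|\le u_j^2|\theta_j|+2|u_j|+2|\theta_j|.$$

The vector of these bounds has norm at most $4$. Therefore $-\partial_u^2(w\cdot n)\ge\alpha/2-4\|z\|\ge0$, which proves convexity.

**Reduction to estimation.** The vector $n^*=w/\|w\|$ has $n_0^*>0$, so it has spherical coordinates $\theta^*\in(-\pi/2,\pi/2)^c$. On this interval $\cos t\le e^{-t^2/2}$, and hence

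$$\|\theta^*\|^2\le\ln(1+\|z\|^2/\alpha^2)\le R^2/4.$$

Thus $n^*$ is attained in $\mathcal B$, and the excess loss at $a$ is

$$\Delta=\frac{\gamma\|w\|}4\,\|n-n^*\|^2.$$

From the learner's output define $\hat z=\alpha(n_1,\dots,n_c)/n_0$. The linear map $n\mapsto\alpha(n_1,\dots,n_c)-n_0z$ has norm $\|w\|$ and vanishes at $n^*$. Consequently,

$$\|\hat z-z\|^2\le\tfrac{64}{49}\|w\|^2\|n-n^*\|^2\le6\alpha\Delta/\gamma.\tag{11}$$

**Fisher information.** The labeled state is $\bar\rho=2^{-d-1}(I+Z\otimes\sum_jw_j\Gamma_j)$. For a unit direction $u$ in the parameter $z$, put

$$\Lambda_u=\bar\rho^{-1/2}(\partial_u\bar\rho)\bar\rho^{-1/2}.$$

Anticommutation gives $\|\sum_{j\ge1}u_j\Gamma_j\|=1$, so $\|\Lambda_u\|\le2$. Also $\operatorname{tr}\{\bar\rho\Lambda_u\}=0$.

Consider a measurement $\{E_o\}$ on $m$ samples, with outcome law $q_z(o)$. For continuous outcomes, take densities with respect to the trace of the measurement. Define

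$$\chi_o=(\bar\rho^{1/2})^{\otimes m}E_o(\bar\rho^{1/2})^{\otimes m}/q_z(o).$$

These are states that average to $\bar\rho^{\otimes m}$, and

$$\partial_u\ln q_z(o)=\operatorname{tr}\Big\{\chi_o\sum_{l=1}^m\Lambda_u^{(l)}\Big\},$$

where $\Lambda_u^{(l)}$ acts on sample $l$.

This identity gives two bounds on the score $\nabla_z\ln q_z$. Its norm is at most $2m$. By Jensen's inequality and independence of the samples, each coordinate has second moment at most $4m$. The Fisher information therefore has trace at most $4m\min\{m,c\}$.

The conditional scores of successive rounds are martingale differences, so their second moments add. With $r=\min\{b,c\}$, the full transcript has Fisher information $\mathcal I(z)$ satisfying $\operatorname{tr}\mathcal I(z)\le4rT$.

**The prior.** Put $\delta=\alpha R/(2\sqrt c)$. Draw the coordinates of $z$ independently with density $\delta^{-1}\cos^2(\pi z_j/(2\delta))$ on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\delta^2$.

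The transcript has a density polynomial in $z$, bounded above and below relative to its law on maximally mixed inputs. So the van Trees inequality (Gill and Levit 1995) applies:

$$\mathbb E\|\hat z-z\|^2\ge\frac{c^2}{\mathbb E\operatorname{tr}\mathcal I(z)+c\pi^2/\delta^2}\ge\frac{c^2}{4rT+4\pi^2c^2/(\alpha R)^2}.$$

Choose $\alpha=\min\{1/4,\ c/(R\sqrt{rT})\}$. The right side is then at least $\alpha^2R^2/44$. By (11), $\mathbb E\Delta\ge\gamma\alpha R^2/264$ under the prior, and hence for some $z$. ∎

For each fixed $R\le1/4$, Theorems 2 and 3 and the trivial bound $2\gamma$ give the minimax rate stated in the abstract. Equivalently, for $\varepsilon/\gamma$ below a constant depending only on $R$, the number of samples needed for expected excess loss $\varepsilon$ is

$$\Theta\Big(\frac{\gamma^2}{\varepsilon^2}\max\Big\{c,\frac{c^2}b\Big\}\Big).$$

### Physical Realization

Assume now that $k$ is fixed and that the readout and loss are given by circuits. Polynomial time means polynomial in $T$ and in the size of the network and these circuits. Classical real arithmetic and sampling are counted at unit cost.

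**Theorem 4.** *Suppose $L$ is convex on $\mathcal B$.*

*(a) For all $b$ and $T$, a polynomial-time $b$-sample learner attains the bound of Theorem 2 up to a factor $O(\log^{5/2}(2c))$.*

*(b) Let $r\le c$, $R\le1$, and $T\ge4c^{4/3}r^3$. A polynomial-time $r$-sample learner attains expected excess loss at most $C\gamma Rc/\sqrt{rT}$. It holds one sample at a time and carries $O(r\log T)$ qubits between samples.*

*(c) For every $T$ and $r\le c$, the resources in (b) suffice for expected excess loss at most $C\gamma\big(\sqrt{c/T}+Rc/(r^{1/4}\sqrt T)\big)$.*

*Proof.* We may assume $T\ge4c$, since otherwise (a) and (c) are trivial and (b) does not apply. We first use ideal counters.

For (a), take

$$r=\max\big\{1,\ \lfloor\min\{b,c\}/(C\log^4(2c))\rfloor\big\}.$$

Use Lemma 4(b), or $S=1$ if $r=1$. For a large enough constant $C$, every measurement acts on at most $b$ samples. Since $h=O(\log^5(2c))$, the claim follows from (10).

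For (c), skip calibration and take $S=\sqrt r\,I$ and $h=1$. The variance in Theorem 1 grows by a factor $O(\sqrt r)$, and Lemma 5 gives the claim.

For (b), use Lemma 4(c), and replace Algorithm 2 by the accelerated method of Lan (2012). For a convex function with $\beta$-Lipschitz gradient on a ball of radius $R$, that method has expected error $O(\beta R^2/N^2+Rs/\sqrt N)$ after $N$ unbiased gradient queries of variance at most $s^2$.

For a unit vector $u$, Duhamel's formula gives $\|\partial_uU\|\le\sum_j|u_j|\le\sqrt c$ and $\|\partial_u^2U\|\le c$. Thus $\beta\le4\gamma c$. With $N=\lfloor T/(4r^2c)\rfloor$ and $s^2=C\gamma^2c/r^3$, the error is at most

$$C\gamma\Big(\frac{R^2c^3r^4}{T^2}+\frac{Rc}{\sqrt{rT}}\Big).$$

The hypotheses on $T$ and $R$ make the second term dominate.

It remains to make the counters finite. In the $P$ representation, their initial wavefunction is the square root of the density of $\mathcal N(0,rS/4)$. Every choice of $S$ above satisfies $I\preceq S\preceq\operatorname{poly}(r)I$. We can therefore approximate this wavefunction within $O(T^{-3})$ in $L^2$ by a normalized step function. A dyadic grid of mesh $1/\operatorname{poly}(T)$ in a box of side $\operatorname{poly}(T)$ suffices.

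The controlled shifts by $\pm1$ permute grid cells, and each counter moves by at most $r$. So $O(\log T)$ qubits per counter simulate the evolution of the step function exactly. Its initial amplitudes can be prepared to the same accuracy in polynomial time (Kitaev and Webb 2008). To read a counter, measure its cell and add a uniform offset within that cell.

The remaining gates are built from the circuits $V_j$ and their inverses, and can be synthesized to inverse-polynomial accuracy. Deferred measurement turns the experiments in Lemma 4 into the block encodings required by Fact B. Their random lengths $n$ have a Poisson tail. We stop and return the center of $\mathcal B$ if any length exceeds $C\log T$, which has probability $O(1/T)$.

Together, these changes alter the law of the output by $O(1/T)$ in total variation. They add $O(\gamma/T)$ to the expected excess loss, which is absorbed in (a) and (c). Since $L$ varies by at most $4\gamma R\sqrt c$ on $\mathcal B$, the addition is also $O(\gamma R\sqrt c/T)$, which is absorbed in (b). ∎

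## Concluding Remarks

We determined the worst-case sample complexity of convex QNN training for every measurement size. The quadratic dependence on $c$ in randomized QSGD is necessary when samples are measured separately. Measuring $b\le c$ samples together reduces it by a factor of order $b$, without replicating any sample.

Two questions are left open. We do not know whether polynomial-time learners attain the log-free rate for every $T$. Also, Theorem 3 restricts the number of samples measured jointly, and does not determine the best rate when only the number of memory qubits is restricted.
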